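# Exact Low Tubal Rank Tensor Recovery under an Unknown Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n\times n_3$ tensor of tubal rank $r$ can be recovered from $O(rnn_3)$ Gaussian measurements when the transform defining the tubal rank is known [Lu *et al.*, 2018]. In applications, the right transform depends on the data and has to be learned. We give a polynomial-time algorithm that recovers the tensor under an arbitrary unknown orthogonal transform from

$$\tilde O\big(rnn_3+\sqrt r\,n\,n_3^{3/2}\big)$$

Gaussian measurements. The singular vectors of the transformed slices are random, and their singular values are arbitrary. Recovery is exact for low tubal rank tensors, and robust to noise and to full-rank tails. For $r\ge n_3$ the bound equals the degrees of freedom up to logarithmic factors, so learning the transform is essentially free. For $r<n_3$ there is an extra factor $\sqrt{n_3/r}$. We prove a matching lower bound for robust recovery in the low-degree polynomial model.

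## 1 Introduction

A structured object can often be reconstructed from far fewer linear equations than it has entries. One would like an efficient method for which the number of equations is close to the degrees of freedom. With Gaussian measurements, convex programming achieves this for sparse vectors and low-rank matrices [Chandrasekaran *et al.*, 2012]. For tensors of low CP or Tucker rank, the known efficient methods need polynomially more measurements.

The tubal rank [Kilmer and Martin, 2011] behaves better. One applies the Fourier transform along the third mode and takes the largest rank of a frontal slice. Lu *et al.* [2018] showed that Tensor Nuclear Norm (TNN) minimization recovers such a tensor at the optimal order $rnn_3$. The Fourier transform can be replaced by other transforms [Kernfeld *et al.*, 2015], and the choice matters: a tensor of tubal rank $r$ under one transform typically has tubal rank $\min(n,rn_3)$ under another. This has led to methods that learn the transform together with the tensor [Kong *et al.*, 2021; Newman and Keegan, 2024]. However, the published recovery guarantees that we know treat the transform as given [Lu *et al.*, 2019; Song *et al.*, 2020; Agyei-Kodie *et al.*, 2026].

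With an unknown transform, the model is a block-term decomposition [De Lathauwer, 2008] of CP rank at most $rn_3$. For cubical tensors, the best polynomial-time rates known to us are $n^{3/2}$ times the CP rank [Potechin and Steurer, 2017; Kivva and Potechin, 2020]. These concern entry sampling, under assumptions on the factors that fail here. Even this rate would give $rn^{5/2}$ for $n_3=n$, which is the size of the whole tensor at $r=\sqrt n$.

We prove two results. First, $\tilde O(rnn_3+\sqrt r\,nn_3^{3/2})$ Gaussian measurements suffice in polynomial time (Theorem 3). For $n_3=n$ this is $\tilde O(\sqrt r\,n^{5/2})$, and for $r\ge n_3$ it is the known-transform rate up to logarithms. The slices may have different ranks and norms, and the condition number enters only through its logarithm. Second, robust recovery below the second term would solve a testing problem that low-degree polynomials cannot solve (Theorem 4 and Proposition 5).

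Several ingredients come from earlier work. Our statistic is the free kurtosis, which Nadakuditi and Wu [2023] used to unmix fully observed matrices. Its decomposition adapts the methods of Ma *et al.* [2016] and Schramm and Steurer [2017]. Nakatsukasa *et al.* [2017] proposed alternating soft thresholding with projection to find low-rank matrices in a subspace. Recovery by repeated denoising is familiar [Metzler *et al.*, 2016]. The hard instance has a hidden non-Gaussian direction, as in [Diakonikolas *et al.*, 2017; Auddy and Yuan, 2025].

## 2 Notations and Preliminaries

We write $d=n_3$. A tensor $\mathcal Y\in\mathbb R^{n\times n\times d}$ with frontal slices $Y^{(i)}$ defines the linear map $\mathsf Yx=\sum_ix_iY^{(i)}$. Similarly, matrices $B_1,\dots,B_d$ define $\mathsf Bx=\sum_kx_kB_k$, and $\mathsf B_{-a}$ omits $B_a$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the Schatten norms are $\|\cdot\|_p$. For $W\in\mathbb R^d\otimes\mathbb R^d$, viewed as a matrix, $\operatorname{top}(W)$ is a unit top eigenvector of $W+W^\top$. The letter $C$ denotes absolute constants.

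The best rank-$r$ approximation of $X$ is $[X]_r$. The map $\eta_t$ replaces each singular value $\sigma$ by $(\sigma-t)_+$. It is nonexpansive in the Frobenius norm. The tangent space at a matrix with skinny SVD $U\Sigma V^\top$ is $\{UX^\top+X'V^\top\}$.

**Definition 1.** *(Tubal rank under a transform)* Let $Q=[q_1,\dots,q_d]$ be orthogonal, and write $\mathcal M=\sum_kM_k\otimes q_k$. The tubal rank of $\mathcal M$ under $Q$ is $\max_k\operatorname{rank}M_k$. Its tail is

$$\operatorname{tail}_r(\mathcal M)=\Big(\sum_k\|M_k-[M_k]_r\|_F^2\Big)^{1/2}.$$

**Definition 2.** *(Random orientation model)* The orthogonal matrix $Q$ and the diagonal matrices $\Sigma_k\succeq0$ are arbitrary. We set $M_k=U_k\Sigma_kV_k^\top$, with all $U_k,V_k$ independent and Haar distributed on $O(n)$.

This is the random orthogonal model of Candès and Recht [2009], applied to each slice. After conditioning on singular values, it includes slices that are products of Gaussian factors. We assume this model throughout, with $n\ge2$ and $\mathcal M\ne0$. Running times count real arithmetic operations, spectral decompositions, and solutions of polynomial-size semidefinite programs.

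## 3 A Fourth Cumulant Reveals the Transform

We first study denoising. Suppose that we observe $\mathcal Y=\mathcal M+\mathcal G$, where $\mathcal G$ is standard Gaussian. Fix an integer $\ell\ge\max(2,\log_2n)$ and set

$$\varepsilon=c_0/\ell,\qquad \tau_0=\varepsilon/r,\qquad b=\ell^{C_0}\big(rn+n\sqrt{rd}\big).$$

The constant $c_0$ is small, and $C_0$ is then chosen large. Here "w.h.p." means with probability at least $1-n^{-C_1}$, where $C_1$ is any constant prescribed before $C_0$. We assume $b\le n^2$. The number $b$ will be the squared error per slice.

The transformed slices of $\mathcal Y$ are $M_k+G_k$, with independent standard Gaussian $G_k$. For the analysis, define

$$s_k^2=\|M_k\|_F^2+b,\qquad A_k=\frac{M_k}{s_k},\qquad B_k=\frac{M_k+G_k}{s_k},\qquad \pi_k=\|A_k\|_4^4\le1.$$

The algorithm imitates this normalization by computing

$$\Gamma=\mathsf Y^\top\mathsf Y-(n^2-b)I,\qquad \hat{\mathsf B}=\mathsf Y\Gamma^{-1/2}.$$

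For any family $\mathsf B$, let $K_{\mathsf B}$ be the symmetric operator on $\mathbb R^d\otimes\mathbb R^d$ whose entry in row $(i,k)$ and column $(j,l)$ is

$$\operatorname{tr}(B_iB_j^\top B_kB_l^\top)-\frac{\langle B_i,B_j\rangle\langle B_k,B_l\rangle+\langle B_i,B_l\rangle\langle B_k,B_j\rangle}{n}.\tag{1}$$

We compare the computable operator $K=K_{\hat{\mathsf B}}$ with

$$D=\sum_k\pi_k(e_k\otimes e_k)(e_k\otimes e_k)^\top.$$

**Theorem 1.** *W.h.p., $\Gamma\succ0$, and the following holds in suitable orthonormal coordinates on $\mathbb R^d$. We have $\hat{\mathsf B}=\mathsf BR$ with $R\succ0$ and $\|R-I\|\le\varepsilon^3/\sqrt r$. For all $\tau\ge\tau_0$,*

$$\pm(K-D)\preceq\varepsilon_\tau(D+\tau I),\qquad \varepsilon_\tau=\varepsilon\sqrt{\tau_0/\tau}.\tag{2}$$

We use these coordinates in the analysis. The algorithm is coordinate-free and does not need them. Inverting the bounds on $K+\tau I$ in (2) shows that $P_\tau=K(K+\tau I)^{-1}$ satisfies

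$$\Big\|P_\tau-\sum_k\frac{\pi_k}{\pi_k+\tau}(e_k\otimes e_k)(e_k\otimes e_k)^\top\Big\|\le2\varepsilon_\tau.\tag{3}$$

This explains the rate. A rank-$r$ slice with $\|M_k\|_F^2\ge b$ has $\pi_k\ge1/(4r)$, while the main noise term in $K$ has norm about $dn^2/b^2$. The two balance at $b=n\sqrt{rd}$.

## 4 Tensor Recovery from Gaussian Measurements

The operators $P_\tau$ locate the slices approximately. Algorithm 1 then refines each slice down to the noise level. The set $\mathcal C$ prevents slices with a few large singular values from contaminating slices with many small ones.

**Algorithm 1** Denoising under an unknown transform

**Input:** two observations $\mathcal Y,\mathcal Y'$ of $\mathcal M$, with independent standard Gaussian noise.

1. Compute $\hat{\mathsf B}$ and $K$ from $\mathcal Y$.
2. Apply the procedure of Lemma 7(ii) to $P_{\tau_0}$. It returns at most $d$ unit vectors.
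3. For each returned vector $v$, do the following, abandoning $v$ if a step is undefined.
   - Take the largest $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\le4$ and $\langle v\otimes v,P_\tau(v\otimes v)\rangle\ge1/2$. Set $u_0=\operatorname{top}(P_\tau(v\otimes v))$.
   - Let $u$ be the projection of $u_0$ onto the convex set
   $$\mathcal C=\{u:\ \|(K+\tau_0I)^{1/2}(u\otimes x)\|^2\le4\tau_0\|x\|^2\ \text{for all }x\perp u_0\}.$$
   - For $j=0,\dots,2\ell$, set
   $$t=\frac{2^{-(j-\ell)_+}}{20\sqrt r},\qquad X=\eta_t(\hat{\mathsf B}u),\qquad u\leftarrow\operatorname{Proj}_{\mathcal C}\frac{\hat{\mathsf B}^\top X}{\|\hat{\mathsf B}^\top X\|}.$$
4. Project each frontal slice of $\mathcal Y'$ onto the span of all matrices $X$ produced. Return the result $\hat{\mathcal M}$.

**Theorem 2.** *If $b\le n^2$ and $\|\mathcal M\|_F\le2^\ell$, then Algorithm 1 runs in polynomial time, and w.h.p.*

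$$\|\hat{\mathcal M}-\mathcal M\|_F^2\le C\big(\operatorname{tail}_r(\mathcal M)^2+bd\big).$$

Now suppose that we observe $y_i=\langle\Phi_i,\mathcal M\rangle+\xi_i$ for $i=1,\dots,m$. The $\Phi_i$ are independent standard Gaussian tensors, and the $\xi_i$ are independent $N(0,\varsigma^2)$ variables. Applying Algorithm 1 to successive batches gives the main result.

**Theorem 3.** *Let $1\le r\le n$ and $\Lambda\ge2$, and suppose that*

$$m\ge\big(rnn_3+\sqrt r\,n\,n_3^{3/2}\big)\log_2^C(n\Lambda).\tag{4}$$

*There is a randomized algorithm, given only the measurements, $r$ and $\Lambda$, whose running time is polynomial in $n$, $n_3$ and $\log\Lambda$. For every $Q$ and all singular values, it achieves the following with probability at least $1-n^{-10}$.*

*(1) **Robust recovery:***

$$\|\hat{\mathcal M}-\mathcal M\|_F\le C\big(\operatorname{tail}_r(\mathcal M)+\varsigma\big)+\|\mathcal M\|_F/\Lambda.$$

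*(2) **Exact recovery:** Suppose that $\varsigma=0$, that $\mathcal M$ has tubal rank at most $r$ under $Q$, and that every nonzero singular value of every $M_k$ is at least $\|\mathcal M\|_F/\Lambda$. Then a final iteration converges to $\mathcal M$ with no further measurements. It reaches relative error $2^{-j}$ in $j$ polynomial-time steps.*

The rank need not be known, since one may take the largest $r$ allowed by (4). When $b\le n^2$, the iteration in part (2) also recovers the vectors $q_k$ of the nonzero slices, up to sign and order.

## 5 A Matching Low-Degree Bound

The first term in (4) is needed even when $Q$ is known, because the model has $r(2n-r)n_3$ degrees of freedom. For the second term, consider a test based on $m$ noiseless Gaussian measurements $y=\Phi(\mathcal Z)$ of an $n\times n\times d$ tensor.

- Under $H_0$, the tensor $\mathcal Z$ is standard Gaussian.
- Under $H_1$, draw a uniform unit vector $q$. In a standard Gaussian tensor, replace the slice $\mathsf Zq$ by $JJ'^\top/\sqrt r$, with independent standard Gaussian $J,J'\in\mathbb R^{n\times r}$.

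**Theorem 4.** *Let $p\ge1$ and*

$$1\le m\le\min\big\{n^2d/16,\ \sqrt r\,nd^{3/2}/(Cp)^C\big\}.$$

*With probability at least $0.9$ over $\Phi$, every polynomial $g(y)$ of degree at most $p$ satisfies*

$$|\mathbb E_1g-\mathbb E_0g|\le0.1\sqrt{\operatorname{Var}_0g}.$$

*The expectations are conditional on $\Phi$, and the coefficients of $g$ may depend arbitrarily on $\Phi$.*

**Proposition 5.** *For every $C_*$ there is $c>0$ with the following property. Let $1/c\le d\le c^2n^2$ and $m\le c^2n^2d$. Suppose that a polynomial-time algorithm, given $m$ noiseless measurements, achieves*

$$\|\hat{\mathcal M}-\mathcal M\|_F\le C_*\operatorname{tail}_r(\mathcal M)+10^{-3}\|\mathcal M\|_F$$

*with probability $0.99$ throughout the model of Definition 2. Then the test with tube length $\lfloor cd\rfloor$ can be solved in polynomial time from $m+d^2$ measurements, with both error probabilities at most $0.1$.*

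Take $p$ polylogarithmic and $d\le n^2/\operatorname{polylog}n$. Together with the parameter count, these results match the smaller of (4) and the trivial bound $n^2d$, up to logarithmic factors. Low-degree bounds are standard evidence of hardness [Kunisky *et al.*, 2019], but they do not rule out all efficient algorithms [Buhai *et al.*, 2025]. The reduction uses robustness, so it does not cover algorithms that work only for exactly low rank tensors.

## 6 Conclusion

We have shown that a low tubal rank tensor with random singular vectors can be recovered efficiently without knowing its transform. Up to logarithms, the number of measurements exceeds the known-transform rate by a factor $1+\sqrt{n_3/r}$, and the low-degree bound matches this factor for robust recovery. Our analysis covers square slices and real orthogonal transforms, and the polynomial in the running time is large. Practical algorithms, entry sampling, and deterministic conditions on the singular vectors are natural next questions.

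## Appendix

## A Proof of Theorem 1

Put $\gamma=\ell^{-C_0}$. The definition of $b$ and the assumption $b\le n^2$ give

$$\frac{rn}b,\ \ \frac{n\sqrt{rd}}b,\ \ \frac rn,\ \ \frac{\sqrt{rd}}n\ \le\gamma,\qquad \frac{rd}b,\ \ \frac{r^2}b\le\gamma^2.\tag{5}$$

In particular, $n$ is large and $d\le n^2$. Write $x\prec y$ for scalars if $x\le\ell^{C'}y$ w.h.p., where $C'$ depends only on $C_1$. For large $C_0$, a bound $x\prec\sqrt\gamma\,y$ implies $x\le\varepsilon^3y$. We freely take unions of polynomially many exceptional events.

### A.1 Some Lemmas

We use four standard facts.

**(F1)** Consider a sum of normed-space-valued functions of independent variables, taken over $k$-tuples of distinct indices. Its tail at $t$ is at most $C_k$ times the tail at $t/C_k$ of the decoupled sum, in which each argument uses an independent copy [de la Peña and Montgomery-Smith, 1995]. In our matrices, a restriction $i\ne j$ deletes rows, columns, or a block-diagonal part. After decoupling, such restrictions can therefore be dropped at a constant cost.

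**(F2)** Let $g^{(1)},\dots,g^{(k)}$ be independent standard Gaussian vectors, with $k\le8$ and all dimensions at most $n^C$. For fixed matrices $T_{i_1\dots i_k}$,

$$\Big\|\sum g^{(1)}_{i_1}\cdots g^{(k)}_{i_k}T_{i_1\dots i_k}\Big\|\prec\max\|\text{flattening of }T\|.$$

A flattening appends each $i_s$ to either the row index or the column index. This is the iterated noncommutative Khintchine inequality [Haagerup and Pisier, 1993; Bandeira *et al.*, 2025].

**(F3)** The polar factor $O$ of a standard Gaussian matrix $G$ is Haar, and $\mathbb E[G\mid O]=c_nO$ with $c_n\ge\sqrt n/C$. By Jensen's inequality, moments of multilinear expressions in independent Haar matrices are bounded by replacing each $O$ with $G/c_n$.

**(F4)** A polynomial $f$ of bounded degree in Gaussian variables, or in the entries of a Haar matrix, satisfies $|f|\prec(\mathbb Ef^2)^{1/2}$. This is hypercontractivity. On each component of $O(n)$, the log-Sobolev constant is $O(1/n)$ [Meckes, 2019], and such polynomials involve only Laplace eigenvalues of size $O(n)$.

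**Lemma 6.** *Let $B_k=O_kS_kO_k'^\top$, with independent Haar matrices and fixed diagonal $S_k$ satisfying $\|S_k\|_F^2\le\beta:=16n^2/b$. For a fixed linear map $L$ of the appropriate size,*

$$\|L\mathsf B\|\prec\frac{\|L\|_F+\sqrt d\|L\|}{\sqrt b},\qquad \|\operatorname{offdiag}(\mathsf B^\top L\mathsf B)\|\prec\frac{\sqrt d}{b}\big(\|L\|_F+\sqrt d\|L\|\big).$$

*Proof.* By (F3), replace $B_k$ by $G_kS_kG_k'^\top/n$, at a constant cost. Apply (F2) to the two Gaussian families.

The coefficient tensor is $1/n$ times the tensor product of $L$ and a *slice factor*. This factor equates the index $k$ in both Gaussian families with the external index $k$, and it carries the entries of $S_k$. Call it *unsplit* if all three copies of $k$ lie on one side of the flattening. Its norm is then at most $\sqrt{d\beta}$. Otherwise it is block diagonal in $k$, with norm at most $\sqrt\beta$.

In the first case $L$ contributes $\|L\|$, and in the second it contributes at most $\|L\|_F$. This proves the first bound. For the second, decouple and apply the first bound to $(L\mathsf B)^\top$, which has rank at most $d$. □

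### A.2 Proof of Theorem 1

W.h.p. all $\|G_k\|\le3\sqrt n$. Hence

$$\|B_k\|\le2,\quad \|B_k\|_F^2\le\beta,\quad \|B_k\|_4^2\le C\Big(1+\frac{n^{3/2}}b\Big),\quad \|B_k\|_6^3\le C\Big(\sqrt{\pi_k}+\frac{n^2}{b^{3/2}}\Big).\tag{6}$$

Conditionally on their singular values, the $B_k$ have the form required by Lemma 6.

**Normalization.** Let $\tilde\Gamma=\mathsf B^\top\mathsf B-(n^2-b)\operatorname{diag}(s_k^{-2})$. Gaussian concentration and Lemma 6 give

$$|\tilde\Gamma_{kk}-1|\prec\frac{\|M_k\|_F+n}{s_k^2}\le\frac{2n}{\sqrt b\,s_k},\qquad \|\tilde\Gamma-I\|\prec\frac{n\sqrt d}b\le\frac\gamma{\sqrt r}.\tag{7}$$

The matrix $\Gamma$ is congruent to $\tilde\Gamma$, so it is positive definite. We have $\hat{\mathsf B}=\mathsf BR'$, where $R'=\operatorname{diag}(s_k)Q^\top\Gamma^{-1/2}$ and $R'R'^\top=\tilde\Gamma^{-1}$. The polar decomposition of $R'$ gives the required coordinates, with $R=\tilde\Gamma^{-1/2}$.

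**The operator $K_{\mathsf B}$.** In (1), the products of two off-diagonal Gram entries form an operator of norm $\prec nd/b^2$. We discard them and group the remaining entries by equalities among the cyclically ordered indices $i,j,k,l$. Up to symmetry, there are seven cases.

*1. All indices are distinct.* Use (F1)–(F3). The coefficient tensor is $n^{-4}$ times the product of four slice factors and four $n\times n$ identity matrices linking neighbors. A link contributes $1$ if its ends lie on different sides, and $\sqrt n$ otherwise. The external indices alternate between rows and columns, so two adjacent unsplit factors have a link contributing $1$. Distinguishing at most two, three, or four unsplit factors gives

$$n^{-4}\beta^2\max\{dn^2,\ d^{3/2}n,\ d^2\}=d\beta^2/n^2.$$

*2. Only $i=k$.* Decouple, and condition on the copy indexed by $i$. The coefficient tensor is $n^{-2}$ times two slice factors and $\sum_ie_i\otimes B_i\otimes B_i$. If both slice factors are unsplit, the last tensor is flattened between $i$ and its other indices. Its norm is then at most $\|\mathsf B\|^2\prec\beta$. Otherwise use its Frobenius norm, which is at most $\sqrt d\beta$. Both cases give $\prec d\beta^2/n^2$.

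*3. $i=k\ne j=l$.* This is a $d\times d$ block with entries $\operatorname{tr}((B_iB_j^\top)^2)$. Haar entries are $\prec n^{-1/2}$ in absolute value, so the singular values $c_x$ of $B_iB_j^\top$ satisfy $\sum c_x^2\prec\beta^2/n$. Given these values, the entry has the law of $\sum_{x,y}c_xc_yO_{xy}O_{yx}$.

The terms with $x=y$ sum to $\prec\sum c_x^2/n$. The terms with $x<y$ are uncorrelated by sign symmetry, so (F4) gives the same bound for their sum. The block therefore has norm $\prec d\beta^2/n^2$.

*4. Only $i=j$.* Put $N_i=B_iB_i^\top-\|B_i\|_F^2I/n$. The operator is block diagonal in $i$, with entries $\langle N_iB_k,B_l\rangle$. Condition on $B_i$. Lemma 6 and (6) bound each block by

$$\prec\frac{\sqrt d}b\big(\sqrt n\|N_i\|_F+\sqrt d\|N_i\|\big)\le C\Big(\frac{\sqrt{dn}}b+\frac{\sqrt d\,n^2}{b^2}+\frac db\Big).$$

*5. $i=j\ne k=l$.* The operator is diagonal, with entries $\langle N_i,N_k\rangle$. Conjugation by $O(n)$ acts irreducibly on traceless symmetric matrices, so the second moment is at most $C\|N_i\|_F^2\|N_k\|_F^2/n^2$. By (F4) and (6), the norm is $\prec1/n+n^2/b^2$.

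By (5), the discarded part and cases 1–5 have total norm $\prec\gamma/r$.

*6. $i=j=k\ne l$.* Row $(i,i)$ has entries $\langle B_iB_i^\top B_i-\frac2n\|B_i\|_F^2B_i,\ B_l\rangle$. The first argument has Frobenius norm at most $3\|B_i\|_6^3$. Thus the row has norm

$$\prec\sqrt{d/b}\,\|B_i\|_6^3\le C\gamma\big(\sqrt{\pi_i/r}+1/r\big).$$

Different rows have disjoint supports.

*7. All indices are equal.* The entry is $f(M_i+G_i)/s_i^4$, where $f(Y)=\|Y\|_4^4-\frac2n\|Y\|_F^4$. With $\mu=\|M_i\|_F$, Wick's formula gives

$$\mathbb E\|M_i+G_i\|_4^4=\|M_i\|_4^4+(4n+2)\mu^2+2n^3+n^2,$$

$$\mathbb E\|M_i+G_i\|_F^4=(\mu^2+n^2)^2+4\mu^2+2n^2.$$

So $\mathbb Ef=\|M_i\|_4^4+O(\mu^4/n+\mu^2+n^2)$. Also $\|\nabla f(Y)\|_F\le12\|Y\|_6^3$, and the Gaussian Poincaré inequality bounds the standard deviation by $C(\|M_i\|_6^3+n^2)$. By (F4), the entry differs from $\pi_i$ by $\prec\gamma(\sqrt{\pi_i/r}+1/r)$.

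Summing the cases gives, w.h.p. and for all $W$,

$$|\langle W,(K_{\mathsf B}-D)W\rangle|\le\varepsilon^3\Big(\frac{\|W\|_F^2}r+\frac{\|W\|_F\|D^{1/2}W\|_F}{\sqrt r}\Big).\tag{8}$$

Now $K=(R\otimes R)K_{\mathsf B}(R\otimes R)$, with $\|R\otimes R-I\|\le3\varepsilon^3/\sqrt r$ and $\|D\|\le1$. Hence (8) holds for $K$ with $C\varepsilon^3$ in place of $\varepsilon^3$. The bracket in (8) is at most

$$\big((r\tau)^{-1}+(r\tau)^{-1/2}\big)\langle W,(D+\tau I)W\rangle.$$

For $\tau\ge\tau_0$, this proves (2). □

The same argument applies to the noiseless family $\mathsf A$, for which case 7 is immediate. Lemma 6 and (8), with $W=h\otimes h$, then give

$$\|\mathsf A\|\le2,\qquad \|\mathsf Ah\|_4^4\le2\sum_k\pi_kh_k^4+\|h\|^4/r\quad\text{for all }h.\tag{9}$$

## B Proof of Theorem 2

### B.1 Some Lemmas

**Lemma 7.** *Let $P$ be symmetric, and suppose that*

$$\Big\|P-\sum_k\omega_k(e_k\otimes e_k)(e_k\otimes e_k)^\top\Big\|\le\delta\le2\varepsilon,\qquad \omega_k\in[0,1].$$

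*(i) If $u$ is a unit vector, $u_k^2\ge0.8$ and $\omega_k\ge0.4$, then $\operatorname{top}(P(u\otimes u))$ is within $C\delta$ of $\pm e_k$.*

*(ii) A polynomial-time procedure, which does not know the basis, returns w.h.p. unit vectors within $C\varepsilon$ of $\pm e_k$ for distinct indices $k$. Every returned index has $\omega_k\ge0.8$,and every index with $\omega_k\ge0.99$ is returned.*

*Proof.* For (i), $P(u\otimes u)$ is within $\delta$ of $\operatorname{diag}(\omega_lu_l^2)$. The $k$th diagonal entry is at least $0.32$, and the others are at most $0.2$. Apply the Davis–Kahan theorem.

For (ii), take $\delta=2\varepsilon$ and build a list. Accept a unit vector $u$ if $\langle u\otimes u,P(u\otimes u)\rangle\ge0.85$. This forces $\omega_ku_k^2\ge0.8$ for some $k$. Improve $u$ by (i), and add the result unless it has absolute inner product above $1/2$ with a listed vector. It remains to produce an accepted vector with a new index whenever some unlisted index has $\omega_k\ge0.99$.

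For $\theta\in[0.96,0.98]$, maximize $\langle P-\theta I,Z\rangle$ over operators $0\preceq Z\preceq I$ satisfying

$$\sum_\alpha Z_\alpha Z_\alpha^\top\preceq I,\qquad \sum_\alpha Z_\alpha^\top Z_\alpha\preceq I,\qquad (v\otimes I)^\top Z(v\otimes I)\preceq0.01\operatorname{Tr}_1Z$$

for every listed $v$. Here $Z_\alpha$ are the columns of $Z$ viewed as matrices, and $\operatorname{Tr}_1$ is the partial trace over the first factor.

Put $\psi(x)=\sum_{k\text{ unlisted}}(\omega_k-x)_+$. The sum of $(e_k\otimes e_k)(e_k\otimes e_k)^\top$ over unlisted $k$ with $\omega_k>\theta+\delta$ is feasible. So the optimum is at least $\psi(\theta+\delta)$.

For an optimizer $Z$, let $z_k=Z_{kk,kk}$ and $y_k=(\operatorname{Tr}_1Z)_{kk}\ge z_k$. The optimum is at most $\sum_k(\omega_kz_k-(\theta-\delta)y_k)$. For listed $k$, the last constraint gives $z_k\le(0.1+C\delta)^2y_k$, so that term is nonpositive. Therefore

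$$\psi(\theta+\delta)\le\psi(\theta-\delta)\max\{z_k:\ k\text{ unlisted},\ \omega_k>\theta-\delta\}.$$

Now $\psi(0.98)\ge0.01$ and $\psi(0.96)\le d$, while $\delta\log(100d)\le Cc_0$. On a grid of step $2\delta$ in $[0.96,0.98]$, some consecutive points $\theta\pm\delta$ thus have $\psi$-ratio at least $1-10^{-4}$. For this $\theta$, some unlisted $k$ has $\omega_k\ge0.96$ and $z_k\ge1-10^{-4}$. Since $\|Z\|\le1$,

$$\|Z(e_k\otimes e_k)-e_k\otimes e_k\|_F\le0.015.$$

Draw a standard Gaussian $g=\xi\,e_k\otimes e_k+g^\perp$. Jensen's inequality and the matrix Gaussian series bound [Tropp, 2015] show that the matrix $Zg^\perp$ has expected operator norm at most $\sqrt{2\log(2d)}$. With probability at least $(2d)^{-C}$, this norm is at most $2\sqrt{2\log(2d)}$ and $\xi\ge400\sqrt{2\log(2d)}$. Then $Zg/\xi$ is within $0.02$ of $e_ke_k^\top$. Hence $u=\operatorname{top}(Zg)$ has $u_k^2\ge0.96$ and is accepted.

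The procedure tries every grid value with polynomially many draws, and repeats this $d$ times. □

Define

$$\phi_a^2=\frac{\|M_a-[M_a]_r\|_F^2+b}{s_a^2}=1-\|[A_a]_r\|_F^2.$$

Call $a$ *significant* if $\phi_a\le1/100$. In that case $\pi_a\ge1/(2r)$.

**Lemma 8.** *W.h.p., Step 2 returns a vector for every significant $a$. In the corresponding iteration, whenever $t\ge5\phi_a/\sqrt r$, a scalar multiple of $X$ is within Frobenius distance $6t\sqrt r$ of $A_a$.*

*Proof.* **Initialization.** By (3) and Lemma 7(ii), some returned $v$ is within $C\varepsilon$ of $\pm e_a$. Its test value at $\tau$ is $\pi_a/(\pi_a+\tau)+O(\varepsilon)$. The selected $\tau$ therefore has $\pi_a/(\pi_a+\tau)\ge0.4$ and $\pi_a\le3\tau$. The iteration is odd in $u$, so we may fix the sign, and Lemma 7(i) gives

$$\|u_0-e_a\|\le C\varepsilon_\tau\le\sqrt{\tau_0/\pi_a}\le\sqrt{2\varepsilon}.$$

The target is $\bar u=R^{-1}e_a/\|R^{-1}e_a\|$, which is within $C\varepsilon^3/\sqrt r$ of $e_a$. A unit vector $x\perp u_0$ satisfies $\pi_ax_a^2\le\tau_0$. Thus $\langle\bar u\otimes x,(D+\tau_0I)(\bar u\otimes x)\rangle\le3\tau_0$, and (2) gives $\bar u\in\mathcal C$. Projection onto $\mathcal C$ consequently never increases $\rho=\|u-\bar u\|$. Initially, $\rho\le2\sqrt\varepsilon$.

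Conversely, testing the constraint with $x=e_l-(u_{0,l}/u_{0,a})e_a$ gives

$$\pi_lu_l^2\le9\tau_0\qquad(u\in\mathcal C,\ l\ne a).\tag{10}$$

**Random estimates.** Put $\mathsf N=\mathsf B-\mathsf A$. The standard Gaussian bound $\sup_{\|h\|\le1}\|\sum h_kG_k\|\le C\sqrt{n+d}$ and (5) imply

$$\|\mathsf Nh\|\le\varepsilon\|h\|/\sqrt r\ \text{ for all }h,\qquad \|G_a\|/s_a\le\varepsilon\phi_a/\sqrt r.\tag{11}$$

It follows that $\sigma_{2r+1}(B_a)\le2\phi_a/\sqrt r$. By (9) and duality, we also have $\|\mathsf B^\top E\|\le3\|E\|_F$ whenever $\operatorname{rank}E\le5r$.

Let $T$ be the tangent space at $[B_a]_{2r}$, let $T_0$ be the span of its $2r$ singular dyads, and put $Z_0=B_a-[B_a]_{2r}$. These are independent of $\mathsf B_{-a}$. Moreover, $\dim T\le4rn$ and $\|Z_0\|_F\le C\phi_an/\sqrt b$. Lemma 6 and (5) give

$$\|\mathcal P_T\mathsf B_{-a}\|\le\varepsilon,\qquad \|\mathcal P_{T_0}\mathsf B_{-a}\|\le\frac\varepsilon{\sqrt r},\qquad \|\mathsf B_{-a}^\top Z_0\|\le\frac{\varepsilon\phi_a}{\sqrt r}.\tag{12}$$

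The rest of the proof is deterministic.

**One step.** Let $t_*=1/(20\sqrt r)$ and $5\phi_a/\sqrt r\le t\le t_*$. Suppose that $u\in\mathcal C$ and one of the following holds:

- (a) $t=t_*$ and $\rho\le2\sqrt\varepsilon$;
- (b) $\rho\le t/100$.

Write $Ru=\lambda(e_a+h)$ with $h_a=0$. Then $0.9\le\lambda\le1.1$ and $\|h\|\le2\rho$. With $t'=t/\lambda$, we have

$$X':=X/\lambda=\eta_{t'}(B_a+\mathsf Bh).$$

Set $H_1=\eta_{t'/4}(\mathsf Ah)$ and $H=\mathsf Bh-H_1$. By (11), both $\|H\|$ and $\|Z_0\|$ are at most $t'/2$. In case (b), $H_1=0$ because $\|\mathsf A\|\le2$.

In case (a), (10) and the bound on $R-I$ give $\pi_lh_l^2\le C\varepsilon/r$. Use (9) and the inequality $(\sigma-t'/4)_+\le\sigma^2/t'$ to obtain

$$\|H_1\|_F\le\frac{\|\mathsf Ah\|_4^2}{t'}\le C\sqrt\varepsilon\|h\|,\qquad \operatorname{rank}H_1\le\frac{16\|\mathsf Ah\|_F^2}{t'^2}\le r.$$

In both cases, $B_a+\mathsf Bh$ is within operator distance $t'$ of $[B_a]_{2r}+H_1$. So $\operatorname{rank}X'\le3r$.

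The matrix $Z_0+\mathcal P_{T^\perp}H$ lies in $T^\perp$ and has norm at most $t'$. Hence $\eta_{t'}(B_a+\mathcal P_{T^\perp}H)=\eta_{t'}(B_a)$. By nonexpansiveness, $E=X'-\eta_{t'}(B_a)$ satisfies

$$\|E\|_F\le\|\mathcal P_T\mathsf Bh\|_F+\|H_1\|_F\le C\sqrt\varepsilon\rho,\qquad \operatorname{rank}E\le5r.\tag{13}$$

Also, $\eta_{t'}(B_a)-[A_a]_{2r}$ has rank at most $4r$ and norm at most $3t'/2$. Therefore

$$\|X'-A_a\|_F\le3t'\sqrt r+\phi_a+\|E\|_F\le5t'\sqrt r\le6t\sqrt r.\tag{14}$$

To bound the next error, put $\alpha=\langle B_a,X'\rangle/\tilde\Gamma_{aa}$. Equations (7), (11) and (14), together with $1-\|A_a\|_F^2\le\phi_a^2$, give $|\alpha-1|\le7t'\sqrt r<1/2$. Write

$$\mathsf B^\top X'=\alpha\tilde\Gamma e_a+w.$$

Then $w_a=0$. The other coordinates of $w$ are

$$\mathsf B_{-a}^\top\big((1-\alpha)B_a-Z_0-Z_1+E\big),\qquad Z_1=[B_a]_{2r}-\eta_{t'}(B_a).$$

Here $Z_1\in T_0$ and $\|Z_1\|_F\le t'\sqrt{2r}$. By (7), (12) and (13), $\|w\|\le C(\varepsilon t+\sqrt\varepsilon\rho)$. Since $\hat{\mathsf B}^\top X'=\alpha R^{-1}e_a+Rw$, the next error satisfies

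$$\rho^+\le C(\sqrt\varepsilon\rho+\varepsilon t)\le\rho/4+t/1000.\tag{15}$$

**Iteration.** The first inequality in (15) preserves case (a) while $t=t_*$. After these $\ell+1$ steps, the second gives $\rho\le4^{-\ell}+t_*/750\le t_*/200$. From then on, (15) preserves case (b) as $t$ is halved. Thus (14) holds at every required step. □

### B.2 Proof of Theorem 2

Let $V$ be the span in Step 4. Since $\|\mathcal M\|_F\le2^\ell$, every $\phi_a$ is at least $2^{-\ell-1}$. For significant $a$, the schedule therefore contains a threshold between $5\phi_a/\sqrt r$ and $10\phi_a/\sqrt r$. Lemma 8 gives $\operatorname{dist}(M_a,V)\le60s_a\phi_a$. For the other indices, $\|M_a\|_F\le100s_a\phi_a$. Hence

$$\sum_a\operatorname{dist}(M_a,V)^2\le10^4\big(\operatorname{tail}_r(\mathcal M)^2+bd\big).$$

The noise in $\mathcal Y'$ is independent of $V$. The squared norm of its projection is chi-squared with at most $d^2(2\ell+1)\le bd/2$ degrees of freedom, so it is at most $bd$ w.h.p. □

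## C Proof of Theorem 3

Let $L$ be an even integer of size $C_2\log_2(n\Lambda)$, with $C_2$ large, and take $\ell=2L$. If $b>n^2$, then (4) provides a large constant times $n^2d$ measurements, and least squares proves both claims. Otherwise, take $L+2$ batches of size $m_0=\lceil C_3bd\rceil$, with $C_3$ large.

### C.1 Robust Recovery

Start with $\mathcal X_0=0$ and $\sigma_{-1}=0$. In round $j=0,\dots,L$, use a fresh batch to compute

$$z_i=y_i-\langle\Phi_i,\mathcal X_j\rangle,\qquad \hat\sigma=\|z\|/m_0.$$

Let $\sigma_j$ be the smallest power of two that is at least $\max(2\hat\sigma,\sigma_{j-1}/2)$. Draw standard Gaussian tensors $\mathcal G,\mathcal G'$ and form

$$\mathcal Z=\mathcal X_j+\frac1{m_0}\sum_iz_i\Phi_i+\sqrt{\sigma_j^2-\hat\sigma^2}\,\mathcal G.$$

Run Algorithm 1 on the pair $(\mathcal Z\pm\sigma_j\mathcal G')/(\sqrt2\sigma_j)$. Let $\mathcal X_{j+1}$ be its output multiplied by $\sqrt2\sigma_j$.

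If $\mathcal Z$ had law $N(\mathcal M,\sigma_j^2I)$, this pair would have independent unit noises. We compare the actual law with this one. Put $\mathcal E=\mathcal M-\mathcal X_j$ and $v_j^2=\|\mathcal E\|_F^2+\varsigma^2$. Given $\mathcal M$, the earlier rounds and $z$,

$$\mathcal Z\sim N\Big(\mathcal M+\alpha\mathcal E,\ \sigma_j^2I-\hat\sigma^2\,\mathcal E\mathcal E^\top/v_j^2\Big),\qquad \alpha=\frac{\|z\|^2}{m_0v_j^2}-1.$$

With probability $1-n^{-20}$, we have $|\alpha|\le C\sqrt{\log n/m_0}$. Then $\hat\sigma$ is within a factor two of $v_j/\sqrt{m_0}$, and $\|\alpha\mathcal E\|_F\le C\sigma_j\sqrt{\log n}$. The two laws differ in one direction only, where the variance ratio lies in $[3/4,1]$. So the density ratio has second moment at most $n^{C_4}$ under the comparison law, with $C_4$ absolute.

Let $f(\mathcal M,\sigma)$ be the conditional probability that a conclusion of Appendix B fails under the comparison law at level $\sigma$. By Cauchy–Schwarz, the actual conditional failure probability is at most $(n^{C_4}f(\mathcal M,\sigma_j))^{1/2}$.

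As long as no failure occurs, Theorem 2 gives

$$v_{j+1}\le C\big(\operatorname{tail}_r(\mathcal M)+\varsigma+\sigma_j\sqrt{bd}\big).$$

For large $C_3$, induction yields

$$2^{-j}\sigma_0\le\sigma_j\le\max\Big\{2^{-j}\sigma_0,\ \frac{C(\operatorname{tail}_r(\mathcal M)+\varsigma)}{\sqrt{m_0}}\Big\}.\tag{16}$$

Here $\sigma_0\sqrt{m_0}\in[v_0,8v_0]$, and $v_0$ is deterministic. Thus the levels belong to a deterministic set of $O(L)$ values, all satisfying $\|\mathcal M\|_F/\sigma\le2^L\sqrt{m_0}\le2^\ell$. For each such value, $\mathbb Ef(\mathcal M,\sigma)\le n^{-C_1}$.

Take $C_1=C_4+50$ and sum over levels and rounds, using $L\le n$. With probability at least $1-n^{-15}$, no failure occurs. Theorem 2 and (16) then give

$$\|\mathcal X_{L+1}-\mathcal M\|_F\le C\big(\operatorname{tail}_r(\mathcal M)+\varsigma+2^{-L}\|\mathcal M\|_F\big).$$

This proves part (1).

### C.2 Exact Recovery

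Normalize $\|\mathcal M\|_F=1$ for the analysis, and put $\delta=2^{-L/2}$. Below, $\Theta$ denotes powers of $n\Lambda$ whose exponents do not depend on $C_2$.

In the last round, every nonzero slice has $\phi_a\le C\Lambda\delta^2$, and every zero slice has $\pi_a=0$. The list therefore contains exactly one vector for each nonzero slice. Take the corresponding $X$ at threshold $\delta t_*$. By Lemma 8, $X/\|X\|_F$ is within $C\delta$ of $\pm M_a/\|M_a\|_F$. Removing its singular values below $1/(2\Lambda)$ gives a matrix of the correct rank.

Let $T_k$ be the tangent space at $M_k$. Apply Lemma 6 to the normalized nonzero slices. W.h.p., their Gram matrix is within $0.1$ of $I$, and

$$\Big\|\mathcal P_{T_k}\sum_{a\ne k}h_aM_a/\|M_a\|_F\Big\|_F\le0.1\|h\|\quad\text{for all }k,h.\tag{17}$$

Regressing $\mathcal X_{L+1}$ on the estimated slices thus gives matrices $\hat M_a=\hat U_a\hat S_a\hat V_a^\top$ and unit vectors $\hat q_a$ within $\Theta\delta$ of $M_a$ and $q_a$, up to a common sign. Consider the polynomial map

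$$F(\theta)=\sum_a(\hat U_a+E_a)S_a(\hat V_a+E_a')^\top\otimes(\hat q_a+w_a).$$

Its variables $\theta=(S_a,E_a,E_a',w_a)_a$ satisfy $\hat U_a^\top E_a=0$, $\hat V_a^\top E_a'=0$ and $w_a\perp\hat q_a$. There are at most $2rnd+d^2$ of them. Let $\theta_0=(\hat S_a,0,0,0)_a$. By Wedin's perturbation theorem, $F(\theta_*)=\mathcal M$ for some $\theta_*$ within $\Theta\delta$ of $\theta_0$.

If the estimates were exact, the $k$th transformed slice of $F'(\theta_0)\dot\theta$ would be

$$\dot M_k+\sum_{a\ne k}\langle\dot w_a,q_k\rangle M_a,\qquad \dot M_k\in T_k.$$

By (17) and the Gram bound, its squared norm would be at least

$$0.8\Big(\|\dot M_k\|_F^2+\sum_a\langle\dot w_a,q_k\rangle^2\|M_a\|_F^2\Big).$$

The sum over $k$ is at least $0.8\Lambda^{-2}\|\dot\theta\|^2$. The actual estimates perturb this derivative by at most $\Theta\delta$, so $\sigma_{\min}(F'(\theta_0))\ge1/(2\Lambda)$.

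Let $(\Phi,y)$ be the last batch, which is independent of $F$. Standard Gaussian singular value bounds give $\|\Phi\|\le\Theta$ and $\sigma_{\min}(\Phi F'(\theta_0))\ge1/\Theta$ w.h.p. Starting from $\theta_0$, iterate

$$\theta\leftarrow\theta-(\Phi F'(\theta_0))^\dagger\big(\Phi F(\theta)-y\big).$$

This map fixes $\theta_*$. For $\|\theta-\theta_0\|\le1$, its derivative has norm at most $\Theta\|\theta-\theta_0\|$. If $C_2$ is large, it is a $1/2$-contraction on the ball about $\theta_*$ passing through $\theta_0$. After $j$ steps,

$$\|F(\theta)-\mathcal M\|_F\le\Theta\delta\,2^{-j}\le2^{-j}.\qquad\square$$

## D Proofs of Theorem 4 and Proposition 5

### D.1 Proof of Theorem 4

Give polynomials the Fock norm, in which monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. Equivalently, $\|g\|^2=\mathbb E|g(\zeta)|^2$ for a standard complex Gaussian vector $\zeta$. A subscript $j$ denotes the homogeneous part of degree $j$.

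Under $H_1$, the Hermite generating function of $\mathcal Z$ is

$$f(\mathcal W)=\mathbb E_1e^{\langle\mathcal W,\mathcal Z\rangle-\|\mathcal W\|_F^2/2}=\mathbb E_qF(\mathsf Wq),$$

where

$$F(X)=e^{-\|X\|_F^2/2}\det\Big(I-\frac{X^\top X}r\Big)^{-r/2}=\exp\sum_{i\ge2}\frac{\operatorname{tr}((X^\top X)^i)}{2i\,r^{i-1}}.$$

Put $\Phi_0=(\Phi\Phi^\top)^{-1/2}\Phi$. Under $H_0$, the equivalent observation $\Phi_0\mathcal Z$ is standard Gaussian. Expansion in Hermite polynomials gives

$$\sup_{\deg g\le p}\frac{(\mathbb E_1g-\mathbb E_0g)^2}{\operatorname{Var}_0g}=\sum_{2\le k\le p/2}\|f_{2k}\circ\Phi_0^\top\|^2.\tag{18}$$

Let $N=n^2d$, which the hypothesis forces to be large. With probability at least $0.99$, we have $\Phi\Phi^\top\succeq NI/4$. On this event, the $k$th term of (18) is at most $(4/N)^{2k}\|f_{2k}\circ\Phi^\top\|^2$.

Given $\zeta$, the entries $w$ of $\Phi^\top\zeta$ are independent complex Gaussians with $\mathbb E|w|^2=\|\zeta\|^2$ and $\mathbb Ew^2=\zeta^\top\zeta$. Let $\Delta$ denote the Laplacian. Wick's formula and Gaussian moment bounds give

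$$\mathbb E\|f_{2k}\circ\Phi^\top\|^2=\sum_{t=0}^k\frac{\mathbb E\big[|\zeta^\top\zeta|^{2t}\|\zeta\|^{4k-4t}\big]}{(2^tt!)^2}\|\Delta^tf_{2k}\|^2\le(Ck)^{Ck}\sum_{t=0}^km^{2k-t}\|\Delta^tf_{2k}\|^2.$$

For an independent copy $q'$ of $q$,

$$\|\Delta^tf_{2k}\|^2=\|\Delta^tF_{2k}\|^2\,\mathbb E\langle q,q'\rangle^{2k-2t}\le\|\Delta^tF_{2k}\|^2(2k/d)^{k-t}.$$

It remains to bound $\Delta^tF_{2k}$. The polynomial $F_{2k}$ is a sum of at most $2^k$ products of traces $\operatorname{tr}((X^\top X)^i)$, all with $i\ge2$. Its coefficients are at most $r^{-k/2}$. In each product, the $2k$ factors of $X$ are matched once by shared row indices and once by shared column indices. Since $i\ge2$, no pair belongs to both matchings.

Applying $\Delta^t$ contracts $t$ disjoint pairs, in at most $(2k)^{2t}$ ways. Each closed row or column loop contributes a factor $n$. Charge every loop equally to its contractions. A contraction belongs to at most one loop of each kind, and it cannot form both by itself. Its charge is therefore at most $3/2$, so there are at most $3t/2$ loops.

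What remains is a product of traces of degree $2(k-t)$. Its squared Fock norm is at most $(2k)!\,n^{2(k-t)}$, because each Wick pairing has at most $k-t$ loops of each kind. Thus

$$\|\Delta^tF_{2k}\|^2\le(Ck)^{Ck}r^{-k}n^{2k+t}.$$

Combining these estimates, the expectation of (18) on the above event is at most

$$\sum_{2\le k\le p/2}(Ck)^{Ck}\Big(\frac{m^2}{rn^2d^3}\Big)^k\max\Big(1,\frac{nd}m\Big)^k\le\sum_{k\ge2}\Big(\frac{(Cp)^Cm}{\sqrt r\,nd^{3/2}}\Big)^k.$$

This is at most $10^{-4}$ when the constant in the hypothesis is large. Markov's inequality completes the proof. □

### D.2 Proof of Proposition 5

Put $d'=\lfloor cd\rfloor$. Append to the test tensor $\mathcal Z$ another $d-d'$ known independent slices, each distributed as $JJ'^\top/\sqrt r$. Then rotate the third mode by a Haar matrix. From $m$ measurements of $\mathcal Z$, we can simulate $m$ Gaussian measurements of the resulting tensor $\mathcal M$.

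Run the recovery algorithm, undo the rotation, and discard the appended slices. Let $V$ be the span of the $d'$ remaining estimated slices. From the $d^2$ unused measurements, form $\mathcal Z'=d^{-2}\sum_iy_i\Phi_i$. Decide $H_1$ if $\|\mathcal P_V\mathsf Z'\|>n/2$.

As in Appendix C.1, $\mathcal Z'$ is conditionally $(1+\alpha)\mathcal Z$ plus centered Gaussian noise with covariance at most $\hat\sigma^2I$. With probability $0.99$, we have $|\alpha|\le0.01$ and $\hat\sigma\le3n\sqrt{d'}/d$. The projected noise then has expected operator norm at most $2\hat\sigma\sqrt{d'}\le6cn$. It remains to compare $\|\mathcal P_V\mathsf Z\|$ under the two hypotheses.

Under $H_1$, the law of $\mathcal M$ is a mixture of the models in Definition 2. With probability $0.99$, we have $\operatorname{tail}_r(\mathcal M)^2\le2cn^2d$ and $\|\mathcal M\|_F^2\le2n^2d$. For small $c$, the squared recovery error is therefore at most $10^{-5}n^2d$ with probability $0.98$. The $d-d'+1$ low-rank slices are exchangeable from the algorithm's viewpoint. By Markov's inequality, the hidden slice is estimated within $0.1n$ with probability at least $0.97$. Its Frobenius norm is at least $0.9n$ with probability $0.99$. On these events, $\|\mathcal P_V\mathsf Z\|\ge0.8n$.

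Under $H_0$, let $\Pi$ project onto the span of the first $m$ measurement tensors. The tensor $\Pi\mathcal Z$ is rotation invariant, with expected squared norm $m$. Its associated linear map has expected operator norm at most

$$C\sqrt{\frac m{n^2d'}}\,\big(n+\sqrt{d'}\big)\le C\sqrt c\,n.$$

Given everything used to compute $V$, the tensor $(I-\Pi)\mathcal Z$ is centered Gaussian with covariance at most $I$. Its projection onto $V$ has expected operator norm at most $2\sqrt{d'}\le2cn$. For small $c$, Markov's inequality now bounds both error probabilities by $0.1$. □

## References

[Agyei-Kodie *et al.*, 2026] E. Agyei-Kodie, L. Huang, S. Li, and X. Liang. Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing. arXiv:2609.37865.

[Auddy and Yuan, 2025] A. Auddy and M. Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics*.

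[Bandeira *et al.*, 2025] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*.

[Buhai *et al.*, 2025] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*.

[Candès and Recht, 2009] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*.

[de la Peña and Montgomery-Smith, 1995] V. de la Peña and S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability*.

[De Lathauwer, 2008] L. De Lathauwer. Decompositions of a higher-order tensor in block terms, Part II. *SIAM Journal on Matrix Analysis and Applications*.

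[Diakonikolas *et al.*, 2017] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

[Haagerup and Pisier, 1993] U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*.

[Kernfeld *et al.*, 2015] E. Kernfeld, M. Kilmer, and S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra and its Applications*.

[Kilmer and Martin, 2011] M. Kilmer and C. Martin. Factorization strategies for third-order tensors. *Linear Algebra and its Applications*.

[Kivva and Potechin, 2020] B. Kivva and A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. Preprint.

[Kong *et al.*, 2021] H. Kong, C. Lu, and Z. Lin. Tensor Q-rank: New data dependent definition of tensor rank. *Machine Learning*.

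[Kunisky *et al.*, 2019] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[Lu *et al.*, 2018] C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI*. arXiv:1806.02511.

[Lu *et al.*, 2019] C. Lu, X. Peng, and Y. Wei. Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms. *CVPR*.

[Ma *et al.*, 2016] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

[Meckes, 2019] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[Metzler *et al.*, 2016] C. Metzler, A. Maleki, and R. Baraniuk. From denoising to compressed sensing. *IEEE Transactions on Information Theory*.

[Nadakuditi and Wu, 2023] R. R. Nadakuditi and H. Wu. Free component analysis: Theory, algorithms and applications. *Foundations of Computational Mathematics*.

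[Nakatsukasa *et al.*, 2017] Y. Nakatsukasa, T. Soma, and A. Uschmajew. Finding a low-rank basis in a matrix subspace. *Mathematical Programming*.

[Newman and Keegan, 2024] E. Newman and K. Keegan. Optimal matrix-mimetic tensor algebras via variable projection. Preprint.

[Potechin and Steurer, 2017] A. Potechin and D. Steurer. Exact tensor completion with sum-of-squares. *COLT*.

[Schramm and Steurer, 2017] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

[Song *et al.*, 2020] G.-J. Song, M. Ng, and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784.

[Tropp, 2015] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
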